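\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Post}{Post}
\DeclareMathOperator{\nxt}{next}

\begin{document}

\begin{abstract}
We study networks of $N$ identical nonlinear discrete-time subsystems coupled all-to-all through their empirical distribution. A supervisor sees which states are occupied and, approximately, in what proportions, and broadcasts one local feedback law per step. The subsystems are Lipschitz, with compact state and input sets and computable data. No small-gain, stability or monotonicity condition is imposed. For every $\omega$-regular specification over Lipschitz propositions and every margin $\delta>0$, we give an algorithm that returns either one finite-state controller that is correct for all $N$, or a size beyond which no such supervisor, with any amount of memory, withstands perturbations of size $\delta$. For safety from a product initial set, the controller comes with barrier functions composed of finitely many local functions that do not depend on $N$. The main tool is the integrality of network flows, which confines the supervisor's knowledge of the population to finitely many polytopes. We also prove that no such algorithm exists if the supervisor may count subsystems exactly.
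\end{abstract}

\title[Robustly Complete Synthesis for All-to-All Networks]{Robustly Complete Synthesis of Broadcast Controllers and Barrier Functions for All-to-All Networks of Every Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Controllers for temporal logic specifications are classically synthesized on finite abstractions. For a fixed system this method is complete up to a margin: if a slightly perturbed model can be controlled, a fine enough abstraction yields a controller for the nominal model \cite{Liu17}. For a network, however, the abstraction grows exponentially with the number $N$ of subsystems.

Barrier functions \cite{PJ04} offer a way around this growth. Jagtap, Swikir and Zamani \cite{JSZ20} enforce co-B\"uchi specifications with a hybrid controller in which an automaton watches the network and switches between local feedback laws. Their certificate is a maximum of local barrier functions, valid under a small-gain condition, and they apply it to $10^4$ Kuramoto oscillators coupled all-to-all. Later work treats stochastic networks \cite{ALZ24}, monotone networks \cite{AZJ26} and counting tasks \cite{MHL26}. These methods rest on sufficient conditions. When the conditions fail, as small-gain conditions do under strong coupling, one does not learn whether a controller exists.

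This paper shows that, for all-to-all networks, completeness and independence of $N$ can be had together. We consider identical Lipschitz subsystems on compact sets, with computable data, bounded disturbances and any coupling strength. The supervisor receives an approximate census of the network and broadcasts a local feedback law. We prove three results.
\begin{enumerate}
\item For every $\omega$-regular specification and margin $\delta$, an algorithm finds one finite-state controller for all $N$, or proves that no supervisor tolerates $\delta$-perturbations on any sufficiently large network (Theorem~\ref{thm:main}). A variant covers finite-state supervisors that read only labels, as in \cite{JSZ20} (Theorem~\ref{thm:label}).
\item For safety from a product initial set, barrier functions composed from averages, maxima and minima of local functions are complete in the same sense. The cost is exponential in a polynomial of the grid size of \emph{one} subsystem (Theorem~\ref{thm:safety}).
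\item With an exact census, or with full state feedback, no such algorithm exists, even for safety and finite subsystems (Theorem~\ref{thm:undec}).
\end{enumerate}

Discretizing the mean-field limit does not give these results. A grid on the space of distributions misplaces a little mass at every step, and these errors accumulate (Example~\ref{ex:drift}). An infinite population also violates co-B\"uchi properties that every finite one satisfies (Example~\ref{ex:leak}). We solve the first problem by never rounding the supervisor's knowledge. The histograms consistent with its observations form a projection of a flow polytope with integer bounds, and only finitely many such projections occur, however long the history. As a by-product, when the coupling is Lipschitz in the Wasserstein distance, a bounded number of slightly perturbed subsystems can follow any autonomous network for all time (Corollary~\ref{cor:shadow}).

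The closest earlier results are the following. Emerson and Namjoshi \cite{EN96} verify synchronous finite-state networks of every size whose components test only which states are occupied. Bertrand et al.\ \cite{BDGGG19} decide whether any number of uncoupled finite automata can be steered to a target by a common input. Our treatment of the second problem adapts their accumulators and their pumping argument. Nilsson and Ozay \cite{NO20} use histograms to plan for dynamically independent, incrementally stable subsystems. In none of these models do the dynamics depend on proportions. With exact threshold couplings, cutoffs are known for a class of consensus algorithms \cite{MSB17}, but verification is undecidable in general \cite{SKWZ19}.

Our results do not cover sparse interconnections, and the algorithms are not practical as they stand. The concluding Kuramoto example is solved by hand.

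\section{Notation and Preliminaries}
\subsection{Notation}
Let $(X,d)$ be a compact metric space, scaled to have diameter at most one. We write $\cP$ for the finitely supported probability measures on $X$, and $\mu_x\in\cP$ for the empirical distribution of $x=(x_1,\dots,x_N)\in X^N$. The Hausdorff distance is $d_H$, the $1$-Wasserstein distance is $W$, and $\|\mu-\nu\|=\max_C|\mu(C)-\nu(C)|$. Thus $W(\mu,\nu)\le\|\mu-\nu\|$. We equip $\cP$ with the metric
\[
D(\mu,\nu)=\max\{W(\mu,\nu),\,d_H(\supp\mu,\supp\nu)\}.
\]
It satisfies
\begin{equation}\label{eq:D}
D(\mu_x,\mu_z)\le\max_i d(x_i,z_i),\qquad
D(\mu,\nu)\le\|\mu-\nu\|\ \text{ if }\supp\mu=\supp\nu .
\end{equation}
For a vector $m$ indexed by a finite set, $m(C)=\sum_{s\in C}m(s)$.

\subsection{Interconnected Control Systems}
\begin{definition}
A \emph{subsystem} is a tuple $(X,U,F)$, where $U$ is a compact metric space of inputs and $F(x,u,\mu)\subseteq X$ is nonempty and compact for all $(x,u,\mu)\in X\times U\times\cP$. We require, for some $\ell\ge1$,
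\begin{equation}\label{eq:lip}
d_H\big(F(x,u,\mu),F(x',u',\mu')\big)\le\ell\max\{d(x,x'),d(u,u'),D(\mu,\mu')\}.
\end{equation}
The \emph{network of size $N$} is
\[
x_i(k+1)\in F\big(x_i(k),u_i(k),\mu_{x(k)}\big),\qquad i=1,\dots,N .
\]
\end{definition}
Set values model disturbances. The model allows couplings $\frac1N\sum_jh(x_i,x_j)$ and $\max_jh(x_i,x_j)$ with $h$ Lipschitz. The constant $\ell$ may be arbitrarily large.

\subsection{Class of Specifications}
Let $\Pi$ be a finite set of propositions and $\Sigma=2^\Pi$. Each $p\in\Pi$ is given by a function $g_p:\cP\to\R$ that is $1$-Lipschitz for $D$, and $p$ holds when $g_p\le0$. For a $1$-Lipschitz $h$, the choice $g_p(\mu_x)=\max_ih(x_i)$ gives a product set, as in \cite{JSZ20}. The choice $\frac1N\sum_ih(x_i)$ gives an aggregate constraint. The letters that can be read with error $\delta\ge0$ are
\[
L^\delta(\mu)=\{\sigma\in\Sigma:\ g_p(\mu)\le\delta\text{ for }p\in\sigma,\ \ g_p(\mu)>-\delta\text{ for }p\notin\sigma\}.
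\]
The set $L^0(\mu)$ contains only the true label, and
\begin{equation}\label{eq:L}
L^\delta(\mu)\subseteq L^{\delta+\varepsilon}(\mu')\quad\text{whenever }D(\mu,\mu')\le\varepsilon .
\end{equation}
A \emph{specification} is an $\omega$-regular language $\cL\subseteq\Sigma^\omega$, given by an automaton. This includes co-B\"uchi automata and linear temporal logic. An initial set is expressed by letting $\cL$ contain all words whose first letter lacks the corresponding proposition.

\subsection{Controllers and Satisfaction of Specifications}
At each step every subsystem measures its own state. The supervisor receives a letter $\sigma$ and a \emph{census} $\nu\in\cP$ of these measurements.

\begin{definition}
A \emph{controller} is any map $\rho$ from finite sequences in $\Sigma\times\cP$ to feedback laws $\pi:X\to U$. It is \emph{finite-state} if it uses finitely many laws and has finitely many modes, such that the current mode and $(\sigma,\nu)$ determine the law and the next mode. It is \emph{label-driven} if it ignores $\nu$.
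\end{definition}

\begin{definition}
A \emph{$\delta$-run of size $N$} under $\rho$ consists of $x(k),z(k)\in X^N$, $\sigma_k\in\Sigma$, $\nu_k\in\cP$ and $\pi_k=\rho\big((\sigma_j,\nu_j)_{j\le k}\big)$, for $k\ge0$, such that for all $i$ and $k$
\begin{align}
&d(z_i(k),x_i(k))\le\delta,\qquad \sigma_k\in L^\delta(\mu_{x(k)}),\label{R1}\\
&\supp\nu_k=\supp\mu_{z(k)},\qquad\|\nu_k-\mu_{z(k)}\|\le\delta,\label{R2}\\
&d\big(x_i(k+1),\,F(x_i(k),\pi_k(z_i(k)),\mu_{x(k)})\big)\le\delta.\label{R3}
\end{align}
The controller is \emph{$(N,\delta)$-correct} if $\sigma_0\sigma_1\cdots\in\cL$ for all such runs.
\end{definition}
Thus the census lists every measured value, but its proportions are approximate. Nominal runs are $\delta$-runs for every $\delta\ge0$.

\begin{remark}
Subsystems with equal measurements receive equal inputs. Finitely many types of subsystem, or a fixed amount of local memory, can be included by adding a finite component with the discrete metric to $X$ and $U$. Perturbations of size $\delta<1$ do not alter that component.
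\end{remark}

\subsection{Problem Definition}
\begin{assumption}\label{as:eff}
A rational $\ell$ in \eqref{eq:lip} is known. Finite nets of $X$ and $U$, with their quantizers, can be computed at any precision. For net points $s,s',u$ and rational measures $\nu$ on net points, the numbers $d(s',F(s,u,\nu))$ and $g_p(\nu)$ can be computed to any precision.
\end{assumption}

\begin{problem}\label{prob}
Given a subsystem, a specification and a rational $\delta\in(0,1]$, return one of the following:
\begin{enumerate}
\item[(a)] a number $\delta_0>0$ and a finite-state controller that is $(N,\delta_0)$-correct for every $N\ge1$;
\item[(b)] a number $N_0$ such that, for each $N\ge N_0$, no controller is $(N,\delta)$-correct.
\end{enumerate}
\end{problem}
Answer (b) also excludes controllers that depend on $N$ or have infinite memory. Hence an algorithm for Problem~\ref{prob} must return (a) whenever $(N,\delta)$-correct controllers exist for infinitely many $N$.

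\section{Control Barrier Functions}
The composition rule of \cite{JSZ20} is a maximum over the subsystems. We also allow averages and minima.

\begin{definition}
A function on $\bigcup_NX^N$ is \emph{composed} if it is the maximum of finitely many terms of the forms
\[
\frac1N\sum_{i=1}^Nb(x_i),\qquad\max_ib(x_i),\qquad\min_ib(x_i),
\]
where the local functions $b:X\to\R$ do not depend on $N$. They need not be continuous.
\end{definition}

\begin{definition}\label{def:bar}
Let $\mathcal X_a,\mathcal X_b\subseteq\bigcup_NX^N$, and consider a finite-state controller with initial mode $q_0$. Functions $\B_q$, one for each mode, are \emph{barrier functions at level $\delta_0$} if:
\begin{enumerate}
\item[(B1)] $\B_{q_0}\le0$ on $\mathcal X_a$;
\item[(B2)] $\B_q>0$ on $\mathcal X_b$ for every $q$;
\item[(B3)] $\B_q(x)\le0$ implies $\B_{q'}(x')\le0$ for every closed-loop step $(q,x)\to(q',x')$ satisfying \eqref{R1}--\eqref{R3} with $\delta_0$ in place of $\delta$.
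\end{enumerate}
\end{definition}

\begin{proposition}
If such functions exist, no $\delta_0$-run of any size that starts in $\mathcal X_a$ reaches $\mathcal X_b$.
\end{proposition}
\begin{proof}
By (B1) and (B3), the function of the current mode is nonpositive at every step. Now apply (B2).
\end{proof}

The next example shows why a converse cannot be obtained from a fixed grid on the proportions.

\begin{example}\label{ex:drift}
Let $X=\{1,2,3,4\}$ be discrete, with $F(1)=F(2)=\{1,2\}$ and $F(3)=F(4)=\{3,4\}$. The mass $t$ of $\{1,2\}$ is constant on all $\delta$-runs with $\delta<1$. Round each proportion down to a multiple of $h$. The distributions $(t,0,1-t-\frac h2,\frac h2)$ and $(t,\frac h2,1-t-\frac h2,0)$ then fall in the same cell. In the resulting abstraction $t$ can climb from $0$ to nearly $1$, however small $h$ is.
\end{example}

\section{Compositional Construction of Barrier Functions}
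\subsection{Quantization of One Subsystem}
Put $\eta=\delta/(9\ell)$. Choose finite $\eta$-nets $S\subseteq X$ and $V\subseteq U$, and a quantizer $[\,\cdot\,]:X\to S$ with $d([z],z)\le\eta$. Set
\[
M=|S|,\qquad n=\lceil2M/\eta\rceil,\qquad\delta_0=1/n\le\eta .
\]
Let $\Delta=\{m\in\R_{\ge0}^S:m(S)=n\}$. The \emph{histogram} of $s\in S^N$ is $n\mu_s\in\Delta$. Its total mass is $n$ for every $N$.

A \emph{reading} is a vector $c\in\{0,\dots,n\}^S$ for which the set
\[
H(c)=\{m\in\Delta:\ \supp m\subseteq\supp c,\ \ |m(s)-c(s)|\le2\text{ for all }s\}
\]
is nonempty. Put $\nu_c=c/c(S)$. For $m\in H(c)$ we have $\|m-c\|_1\le2M$ and $|n-c(S)|\le2M$, so
\begin{equation}\label{eq:box}
\|m/n-\nu_c\|\le 2M/n\le\eta .
\end{equation}
The supervisor converts a census $\nu$ into the vector
\begin{equation}\label{eq:read}
c(s)=\big\lceil n\,\nu(\{z:[z]=s\})\big\rceil .
\end{equation}
A \emph{command} is a map $v:S\to V$. It is broadcast as the law $z\mapsto v([z])$.

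Using Assumption~\ref{as:eff}, compute sets $\Lambda(c)\subseteq\Sigma$ with
\[
L^{4\eta}(\nu_c)\subseteq\Lambda(c)\subseteq L^{5\eta}(\nu_c).
\]
Compute also sets $\Post(s,c,v)\subseteq S$ that contain every point of $S$ within $6\ell\eta$ of $F(s,v(s),\nu_c)$, and only points within $7\ell\eta$ of it. These sets are nonempty.

We say that $s\in S^N$ is \emph{near} $x\in X^N$ if $d(s_i,x_i)\le2\eta$ for all $i$.

\begin{lemma}\label{lem:step}
Let $x,z,\nu$ satisfy \eqref{R1}--\eqref{R2} at level $\delta_0$. Put $s_i=[z_i]$, and define $c$ by \eqref{eq:read}.
\begin{enumerate}
\item[(i)] The tuple $s$ is near $x$, $\supp c=\{s_1,\dots,s_N\}$, and $n\mu_s\in H(c)$.
\item[(ii)] $D(\mu_x,\nu_c)\le3\eta$ and $L^{\delta_0}(\mu_x)\subseteq\Lambda(c)$.
\item[(iii)] If $x'$ is a successor under command $v$ at level $\delta_0$ and $s'$ is near $x'$, then $s_i'\in\Post(s_i,c,v)$ for all $i$.
\end{enumerate}
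\end{lemma}
\begin{proof}
We have $d(s_i,x_i)\le\eta+\delta_0\le2\eta$. By \eqref{R2}, $c$ and $\mu_s$ have the same support, and the number rounded in \eqref{eq:read} differs from the corresponding entry of $n\mu_s$ by at most $n\delta_0=1$. This proves (i). Part (ii) follows from \eqref{eq:D}, \eqref{eq:box} and \eqref{eq:L}. For (iii), \eqref{eq:lip} gives
\[
d\big(s_i',F(s_i,v(s_i),\nu_c)\big)\le2\eta+\delta_0+3\ell\eta\le6\ell\eta .\qedhere
\]
\end{proof}

\subsection{Modes of the Supervisor}
For $P\subseteq\Delta$, let $\Phi(P,c,v)$ be the set of histograms obtained by moving the mass of some $m\in P\cap H(c)$ along $\Post$. Formally, it consists of the second marginals of the nonnegative matrices $y(s,s')$ that vanish unless $s'\in\Post(s,c,v)$ and whose first marginal lies in $P\cap H(c)$.

We work with pairs $q=(P,\cE)$, where $\cE$ is a family of subsets of $S$. The initial pair is $q_0=(\Delta,\emptyset)$, and
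\[
\nxt(q,c,v)=\big(\Phi(P,c,v),\ \{\Post(s,c,v):s\in\supp c\}\big).
\]
Every reading is \emph{legal} in $q_0$. In any other pair, $c$ is \emph{legal} if $P\cap H(c)\ne\emptyset$, and $\supp c$ meets every member of $\cE$ and lies in their union. A finite or infinite word $w=(c_0,v_0)(c_1,v_1)\cdots$ is \emph{legal} if each $c_k$ is legal in $q_k$, where $q_{k+1}=\nxt(q_k,c_k,v_k)$. A \emph{mode} is a pair reached by a finite legal word, and $Q$ is the set of modes. The set $P$ of a mode is nonempty, and $q_0$ is never revisited.

The \emph{layered graph} $\Gamma(w)$ has nodes $(k,s)$ with $s\in\supp c_k$. There is an edge from $(k,s)$ to $(k+1,s')$ when $s'\in\Post(s,c_k,v_k)$. A \emph{thread} is a path through all layers. If $w$ is legal, every node has a successor and a predecessor whenever the adjacent layer exists, so every path extends to a thread. A family of $n$ threads is \emph{representative} if its histogram in layer $k$ lies in $H(c_k)$ for every $k$.

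We use two facts about a finite directed graph with lower and upper bounds on its arcs, each lower bound being at most the upper one \cite[Chapters 11 and 13]{Sch03}. By Hoffman's theorem, a circulation exists if and only if, for every vertex set, the lower bounds of the entering arcs sum to at most the upper bounds of the leaving arcs. If all bounds are integers, the polytope of circulations has integer vertices.

\begin{lemma}\label{lem:flow}
\begin{enumerate}
\item[(i)] For every mode $(P,\cE)$, the numbers $r_P(C)=\max_{m\in P}m(C)$ are integers, and
\[
P=\{m\in\Delta:\ m(C)\le r_P(C)\text{ for all }C\subseteq S\}.
\]
In particular, $Q$ is finite.
\item[(ii)] Every legal word has a representative family of threads.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is clear for $q_0$. Let a legal word $w$, with last letter $(c_k,v_k)$, lead to $(P,\cE)$. Replace each node $(j,s)$ of $\Gamma(w)$ by an arc with bounds
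\begin{equation}\label{eq:bounds}
\big[\max\{c_j(s)-2,0\},\ c_j(s)+2\big].
\end{equation}
Add a source, a sink, and a terminal vertex for each point of $S$. Join the source to layer $0$, each $(k,s)$ to the terminals in $\Post(s,c_k,v_k)$, and each terminal to the sink. Give these arcs and the edges of $\Gamma(w)$ the bounds $[0,n]$. Finally, join the sink to the source with bounds $[n,n]$.

By the definition of $\Phi$, the set $P$ consists of the flow vectors on the terminal-to-sink arcs, taken over all circulations. Integrality shows that $r_P(C)$ is an integer. An integer circulation decomposes into $n$ paths, which form a representative family. This proves (ii) for finite words, and K\"onig's lemma extends it to infinite words.

Now fix $m\in\Delta$ and give the arc from terminal $s$ to the sink the bounds $[m(s),m(s)]$. Then $m\in P$ exactly when a circulation exists. For a vertex set containing the sink, Hoffman's condition has the form $m(C)\le\text{const}$. For any other vertex set it has the form $m(C)\ge\text{const}$, which is an upper bound on $m(S\setminus C)$. So $P$ is cut out of $\Delta$ by upper bounds on the numbers $m(C)$, and hence by the tight bounds $r_P(C)$.
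\end{proof}

Given $r_P$, legality is a linear feasibility problem, and the numbers $r_{\Phi(P,c,v)}(C)$ are values of linear programs. Thus $Q$ and $\nxt$ are computable.

Lemma~\ref{lem:flow} gives a doubly exponential bound on $|Q|$. The next lemma removes one exponential. The idea of compressing a flow network into a represented matroid is used in \cite{KW14}.

\begin{lemma}\label{lem:count}
$|Q|\le2^{O(M^3)}(n+1)^M|V|^M$.
\end{lemma}
\begin{proof}
Keep the word $w$ of the previous proof. The mode it reaches is determined by $c_k$, $v_k$ and the set $R$ of flow vectors through layer $k$. By integrality, $R$ is the convex hull of the layer-$k$ histograms of representative families. It suffices to show that, for fixed $c_k$, there are $2^{O(M^3)}$ possible sets $R$.

For a node with bounds $[\alpha,\beta]$ in \eqref{eq:bounds}, make $\alpha$ mandatory copies and $\beta-\alpha\le4$ optional copies. Form a bipartite graph. It has a left vertex for every copy, a right vertex for every copy outside layer $k$, and $n$ further right vertices adjacent to all left vertices of layer $0$. The right vertex of a copy of a node is adjacent to the left vertices of all copies of that node's successors. If the copy is optional, it is also adjacent to its own left vertex.

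Let $O$ be the set of left vertices of optional copies in layer $k$, and let $Y_0$ contain all other left vertices. Fix $Y\subseteq O$. Perfect matchings between $Y_0\cup Y$ and the right vertices correspond to systems of $n$ disjoint paths of copies through all layers that use every mandatory copy and meet $O$ exactly in $Y$. Unused optional copies in earlier layers are matched to themselves. These systems project onto exactly the representative families.

At least one such $Y$ exists. The sets $Y$ that admit a matching are therefore the bases of the transversal matroid on the left vertices, contracted by $Y_0$. This matroid and $c_k$ determine $R$. Transversal matroids and their contractions are representable \cite{Oxl11}. After adding loops, the ground set is $S\times\{1,2,3,4\}$. By \cite[Theorem 1.1]{Nel18}, a set of $e\ge12$ elements carries at most $2^{e^3/4}$ representable matroids. The bound follows.
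\end{proof}

\subsection{Barrier Functions of the Modes}
For $C\subseteq S$, let $b_C(x)=1$ if some point of $C$ is within $2\eta$ of $x$, and let $b_C(x)=0$ otherwise. For a mode $q=(P,\cE)$ define the composed function
\begin{equation}\label{eq:B}
\B_q(x)=\max\Big\{\max_{C\subseteq S}\frac1N\sum_{i=1}^N\Big(b_C(x_i)-\frac{r_P(C)}n\Big),\ \ \max_{E\in\cE}\min_ib_{S\setminus E}(x_i)\Big\}.
\end{equation}
For $q_0$ the second term is absent, and $\B_{q_0}\le0$ everywhere.

\begin{proposition}\label{prop:inv}
In the situation of Lemma~\ref{lem:step}, suppose that $\B_q(x)\le0$. Then $c$ is legal in $q$, and $\B_{\nxt(q,c,v)}(x')\le0$ for every command $v$ and every corresponding successor $x'$.
\end{proposition}
\begin{proof}
Among tuples near $x$, the largest possible number of entries in $C$ is $\sum_ib_C(x_i)$. Some tuple near $x$ avoids $E$ exactly when $\min_ib_{S\setminus E}(x_i)=1$. By Lemma~\ref{lem:flow}(i), $\B_q(x)\le0$ therefore holds if and only if every tuple near $x$ has its histogram in $P$ and meets every $E\in\cE$.

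Apply this to $s_i=[z_i]$. Then $n\mu_s\in P\cap H(c)$, and $\supp c$ meets every $E\in\cE$. If $q\ne q_0$, all elements of $P$ are supported in $\bigcup\cE$, so $\supp c\subseteq\bigcup\cE$. Hence $c$ is legal.

Let $s'$ be near $x'$. By Lemma~\ref{lem:step}(iii), we may move mass $n/N$ from $s_i$ to $s_i'$ for each $i$. Thus $n\mu_{s'}\in\Phi(P,c,v)$. The tuple $s'$ also meets each set $\Post(s_i,c,v)$. The criterion above gives the second claim.
\end{proof}

So every $\delta_0$-run driven by commands produces a legal word. Conversely, a legal word can be realized once its nodes are covered by finitely many threads.

\begin{lemma}\label{lem:real}
Let $w$ be a legal word such that $K$ threads cover all nodes of $\Gamma(w)$, and let $N\ge(K+n)/\eta$. Let $\sigma_k\in\Lambda(c_k)$, and let $\pi_k$ be laws with $d(\pi_k(s),v_k(s))\le\eta$ on $S$. Then there are $x(k)\in S^N$, not depending on the $\sigma_k$, such that \eqref{R1}--\eqref{R3} hold along $w$ with $z(k)=x(k)$ and $\nu_k=\nu_{c_k}$.
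\end{lemma}
\begin{proof}
Put $\lfloor(N-K)/n\rfloor$ subsystems on each thread of a representative family. Between $K$ and $K+n$ subsystems remain. Distribute them over the covering threads, at least one on each.

Then $\supp\mu_{x(k)}=\supp c_k$. By \eqref{eq:box} and \eqref{eq:D},
\[
D(\mu_{x(k)},\nu_{c_k})\le\|\mu_{x(k)}-\nu_{c_k}\|\le\frac{K+n}N+\eta\le2\eta .
\]
This gives \eqref{R2}. It also gives $\Lambda(c_k)\subseteq L^{7\eta}(\mu_{x(k)})$, and hence \eqref{R1}. Finally, $x_i(k+1)\in\Post(x_i(k),c_k,v_k)$, so the distance in \eqref{R3} is at most $7\ell\eta+2\ell\eta=\delta$.
\end{proof}

Every controller $\rho$ has an \emph{induced strategy} on readings and letters. Given $(c_j,\sigma_j)_{j\le k}$, it computes $\pi_k=\rho\big((\sigma_j,\nu_{c_j})_{j\le k}\big)$ and rounds the values of $\pi_k$ on $S$ to a command $v_k$. If $w$ follows this strategy, Lemma~\ref{lem:real} yields a $\delta$-run under $\rho$, or an initial segment of one.

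\begin{theorem}\label{thm:safety}
Let Assumption~\ref{as:eff} hold, let $\Pi=\{a,b\}$, and let $\cL$ be the safety property
\[
a\in\sigma_0\ \Longrightarrow\ b\notin\sigma_k\text{ for all }k .
\]
Then Problem~\ref{prob} can be solved with $2^{O(M^3)}(n|V|)^{O(M)}$ operations and evaluations of the data.

Suppose also that $x\mapsto g_a(\mu_x)$ is composed, as it is for a product initial set. Then in case (a) the algorithm returns composed barrier functions at level $\delta_0$ for $\mathcal X_a=\{x:g_a(\mu_x)\le0\}$ and $\mathcal X_b=\{x:g_b(\mu_x)\le0\}$.
\end{theorem}
\begin{proof}
Call a reading $c$ \emph{initial} if some letter of $\Lambda(c)$ contains $a$, and \emph{bad} if some letter of $\Lambda(c)$ contains $b$. Consider the following game on $Q$. In mode $q$ the environment picks a legal reading $c$, which must be initial if $q=q_0$. The supervisor picks a command $v$, and the game moves to $\nxt(q,c,v)$. The environment wins if it ever picks a bad reading. By Lemma~\ref{lem:count}, this game can be built and solved within the stated bound.

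Suppose that the supervisor wins from $q_0$. Take its winning modes and a positional winning strategy as the controller, with readings given by \eqref{eq:read}. On any vector that the game does not allow, let it keep its mode and issue a fixed command. Consider a $\delta_0$-run with $a\in\sigma_0$. The first reading is initial by Lemma~\ref{lem:step}(ii), and all readings are legal by Proposition~\ref{prop:inv}. So no reading is bad, and $b\notin\sigma_k$ for all $k$. This is case (a).

For the barrier functions, use $g_a(\mu_x)$ in mode $q_0$ and \eqref{eq:B} in the other winning modes. Condition (B1) is clear. If the function of mode $q$ is nonpositive at $x$, then the game allows every reading of $x$, by Lemma~\ref{lem:step}(ii) and Proposition~\ref{prop:inv}. These readings are not bad, so the true label of $x$ does not contain $b$. This proves (B2), and Proposition~\ref{prop:inv} gives (B3).

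Suppose instead that the environment wins. It can then force a bad reading within $|Q|$ rounds. Let $N\ge(M|Q|+n)/\eta$, and play against the strategy induced by any $\rho$. Use letters $\sigma_k\in\Lambda(c_k)$, with $a$ in the first and $b$ in the last. The resulting graph has at most $M|Q|$ nodes, so Lemma~\ref{lem:real} applies. If the first reading is already bad, use the union of the two letters; this is allowed because $L^\delta(\mu)$ is closed under unions. Any continuation is a $\delta$-run that violates $\cL$. This is case (b).
\end{proof}

Lemma~\ref{lem:flow} also gives a particle approximation that is uniform in time and needs no contraction.

\begin{corollary}\label{cor:shadow}
Suppose that $F$ does not depend on $u$ and satisfies \eqref{eq:lip} with $W$ in place of $D$. For every trajectory $x(k)$ of a network of any size, there are $y(k)\in X^n$ such that, for all $j$ and all $k\ge0$,
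\[
d\big(y_j(k+1),F(y_j(k),\mu_{y(k)})\big)\le\delta,\qquad W(\mu_{x(k)},\mu_{y(k)})\le\delta .
\]
\end{corollary}
\begin{proof}
Exact measurements of $x(k)$ give a legal word. Let $y(k)$ be the positions of a representative family. Then $W(\mu_{y(k)},\nu_{c_k})\le\eta$ by \eqref{eq:box}. The two quantities are therefore at most $8\ell\eta$ and $4\eta$.
\end{proof}

\section{Formal Synthesis for $\omega$-Regular Specifications}
\subsection{Traps}
Beyond safety, legality does not capture the fact that the network is finite.

\begin{example}\label{ex:leak}
Let $X=\{1,2,3\}$ be discrete, with $F(1)=\{1,2\}$ and $F(2)=F(3)=\{3\}$. In a network of size $N$, state $2$ is occupied at no more than $N$ instants, so it is eventually empty forever. An infinite population can keep it occupied at all times.
\end{example}

A \emph{trap} of $\Gamma(w)$ is a sequence of sets $T_k\subseteq\supp c_k$ such that all successors of $T_k$ lie in $T_{k+1}$. An \emph{entry} is a node $(k,s)$, with $k\ge1$ and $s\in T_k$, that has no predecessor in $T_{k-1}$. Traps are the accumulators of \cite{BDGGG19}. Our entries are nodes instead of edges because the supervisor does not see which transitions were taken.

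\begin{definition}
A \emph{play} is an infinite sequence of triples $(c_k,\sigma_k,v_k)$. It is \emph{admissible} if the word $(c_k,v_k)_k$ is legal, $\sigma_k\in\Lambda(c_k)$ for all $k$, and no trap has infinitely many entries.
\end{definition}

The admissible plays form an $\omega$-regular language, for which an automaton can be computed. Indeed, the first two conditions are checked with the finite set $Q$. Failure of the third is recognized by a B\"uchi automaton that guesses $T_k$, remembers $(c_{k-1},v_{k-1},T_{k-1})$, and visits an accepting state at each entry.

\begin{lemma}\label{lem:sound}
Every $\delta_0$-run whose laws are commands produces an admissible play.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:inv} and Lemma~\ref{lem:step}(ii) give the first two conditions. By Lemma~\ref{lem:step}, the $N$ sequences $s_i(k)=[z_i(k)]$ are threads that cover all nodes. For any trap, the number of indices $i$ with $s_i(k)\notin T_k$ never increases. It decreases at every layer that contains an entry, because the subsystem occupying the entry came from outside the trap. So there are finitely many entries.
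\end{proof}

The count in this proof is a ranking function that is a sum of local terms. An admissible play may still need infinitely many threads to cover it. The next lemma, which follows the pumping argument of \cite[Proposition 3.10]{BDGGG19}, excludes this for plays generated with finite memory.

\begin{lemma}\label{lem:width}
Let a finite rooted directed graph have $J$ edges, each labeled by a triple $(c,\sigma,v)$. Suppose that every infinite path from the root carries an admissible play. Then the layered graph of each such play is covered by $K=M(J2^M+1)$ threads.
\end{lemma}
\begin{proof}
Fix a path $e_0e_1\cdots$ and a trap $(T_k)$. Suppose that more than $J2^M$ layers contain entries. Two of them, $k<l$, then satisfy $(e_k,T_k)=(e_l,T_l)$. After position $k$, repeat the pairs $(e_j,T_j)$, $k<j\le l$, forever. The definitions of trap and entry involve only consecutive pairs. We thus obtain a path from the root with a trap that has infinitely many entries, a contradiction. So every trap has at most $MJ2^M$ entries.

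Order the nodes by reachability, and let $Z$ be an antichain. The nodes reachable from $Z$, including $Z$ itself, form a trap. Each node of $Z$ outside layer $0$ is an entry, since otherwise it would be reachable from an earlier node of $Z$. Hence $|Z|\le K$.

By Dilworth's theorem \cite{Dil50}, a finite or infinite partially ordered set whose antichains have at most $K$ elements is a union of $K$ chains. Each chain lies on a path, and by legality on a thread.
\end{proof}

\subsection{Control Policy}
We use the B\"uchi--Landweber theorem \cite{BL69}. If two players alternately choose letters from finite alphabets and the winning condition is $\omega$-regular, then one of them has a finite-state winning strategy. The winner and the strategy can be computed.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:eff}, there is an algorithm that solves Problem~\ref{prob} for every subsystem and every $\omega$-regular specification.
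\end{theorem}
\begin{proof}
In round $k$ the environment chooses $(c_k,\sigma_k)$, and then the supervisor chooses $v_k$. The environment wins if the play is admissible and $\sigma_0\sigma_1\cdots\notin\cL$. This condition is $\omega$-regular, so we can compute the winner and a finite-state winning strategy.

If the supervisor wins, feed its strategy the letters and the readings \eqref{eq:read}, and broadcast its commands. On vectors that are not readings, define the controller arbitrarily. By Lemma~\ref{lem:sound}, every $\delta_0$-run of every size gives an admissible play. Its word of letters therefore lies in $\cL$. Return (a).

If the environment wins, its strategy is a finite rooted graph with one outgoing edge per command at each vertex. Every infinite path from the root carries an admissible play that violates $\cL$. Take $K$ from Lemma~\ref{lem:width} and put $N_0=\lceil(K+n)/\eta\rceil$. Let $N\ge N_0$, and let $\rho$ be any controller. Play its induced strategy against the environment. By Lemmas~\ref{lem:width} and~\ref{lem:real}, the resulting play is realized by a $\delta$-run of size $N$ under $\rho$. Hence $\rho$ is not $(N,\delta)$-correct. Return (b).
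\end{proof}

The switching automaton of \cite{JSZ20} reads labels only. That architecture, with a common law for all subsystems, admits a similar result.

\begin{theorem}\label{thm:label}
Under Assumption~\ref{as:eff}, there is an algorithm that, given the data of Problem~\ref{prob}, does one of the following:
\begin{enumerate}
\item[(a)] it returns a finite-state label-driven controller that is $(N,\delta_0)$-correct for all $N$;
\item[(b)] it correctly reports that each finite-state label-driven controller fails to be $(N,\delta)$-correct for all sufficiently large $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the environment choose only $\sigma_k$. It wins if $\sigma_0\sigma_1\cdots\notin\cL$ and some sequence of readings completes the moves to an admissible play. This condition is a projection of an $\omega$-regular language, so it is $\omega$-regular. If the supervisor wins, Lemma~\ref{lem:sound} gives (a).

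Otherwise, let $\rho$ be finite-state and label-driven. Its induced strategy is not winning. The admissible plays that follow this strategy and violate $\cL$ thus form a nonempty $\omega$-regular language. Such a language contains an ultimately periodic play. Apply Lemma~\ref{lem:width} to the lasso that generates this play, and then apply Lemma~\ref{lem:real}.
\end{proof}

\subsection{Exact Counting Is Undecidable}
We now show that the tolerance in \eqref{R2} cannot be removed, even if all other margins are kept. Call the census \emph{exact} if $\nu_k=\mu_{z(k)}$. The proof compares counters by repeated halving, an idea from probabilistic automata \cite{Fre81,CL89}. Here a cut-and-choose step replaces the coin.

\begin{theorem}\label{thm:undec}
Given a subsystem with finite $X$ and $U$ and an $\omega$-regular safety specification, no algorithm can distinguish the following two cases:
\begin{enumerate}
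\item[(a)] with an exact census, some controller is $(N,\frac1{12})$-correct for all $N$;
\item[(b)] for all sufficiently large $N$, the specification cannot be enforced on the nominal network, even by a policy that sees the full state history and assigns inputs individually.
\end{enumerate}
\end{theorem}
\begin{proof}
We reduce from the halting problem for deterministic two-counter machines started with empty counters \cite{Min67}. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

\emph{The subsystem.} There are thirteen places: \textsf{pool}, \textsf{left}, \textsf{right}, $G$, $G'$, and $Y_t,Z_t$ for the four tests $t=(j,\pm)$, $j\in\{1,2\}$. An input consists of a set of one or two places and a message bit. A state records the previous place, the last input, the current place and a flag bit. The map $F$ moves the subsystem to any place in the given set and sets the flag arbitrarily. Both $X$ and $U$ have the discrete metric.

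For each state there is a proposition whose function is $\frac12$ if that state is occupied and $-\frac12$ otherwise. One more proposition $p$ has $g_p$ equal to the fraction of subsystems in $G$ minus $\frac7{12}$. At level $\frac1{12}$, states, measurements and occupancy propositions are unperturbed. Moreover, $p$ is read as true whenever that fraction is at most $\frac12$.

\emph{The protocol.} It proceeds in rounds. Subsystems not mentioned in a step are told to stay where they are.
\begin{enumerate}
\item For each test $t$, the environment moves any number of subsystems from \textsf{pool} to \textsf{left}, and then any number to \textsf{right}. The controller sends one of these groups to $Y_t$ and the other to $Z_t$.
\item The controller announces a path of the machine from its initial instruction, choosing the branches itself. After an increment of counter $j$, the places $Z_{j,+}$ and $Y_{j,-}$ are halved. After a decrement, $Y_{j,+}$ and $Z_{j,-}$ are halved. To \emph{halve} a place, the environment splits its occupants between \textsf{left} and \textsf{right}. The controller then returns one group to the place and sends the other to \textsf{pool}.
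\item After a zero branch on counter $j$, the environment may call test $(j,+)$. After a decrement of $j$ and its halvings, it may call $(j,-)$. Calling $t$ moves $Y_t$ to $G$, moves $Z_t$ to $G'$, empties the other places $Y,Z$ into \textsf{pool}, and ends the round.
\end{enumerate}
The message bit carries the controller's choices. A call is signaled by some flag being set. A finite automaton can therefore follow the protocol from the occupancy propositions.

The specification accepts if some subsystem starts outside \textsf{pool}. Otherwise it requires that all inputs obey the protocol with a common message, that the halting instruction is never reached, and that $p$ always holds. Let $e_j$ be the number of increments minus the number of decrements of counter $j$ announced in the current round.

\emph{The machine does not halt.} The controller announces the true computation. Using the exact census, it always gives the smaller group to a place $Y$ and the larger group to a place $Z$. By induction, after each instruction,
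\[
|Y_{j,\pm}|\le2^{\pm e_j}|Z_{j,\pm}| .
\]
Test $(j,+)$ is called only when $e_j=0$, and test $(j,-)$ only when $e_j\ge0$. So $|Y_t|\le|Z_t|$ at every call. Hence $|G|\le|G'|$ at all times, and (a) holds.

\emph{The machine halts after $T$ instructions.} Let $N>2^{T+6}$, and start all subsystems in \textsf{pool}. Suppose that a policy enforces the specification. Whenever a round starts with at least $2^{T+3}$ subsystems in \textsf{pool}, the environment offers eight groups of size $2^T$ and afterwards splits evenly. The displayed inequality is then an equality for the first $T$ instructions, and all eight places stay nonempty.

To avoid halting, the policy must announce a false branch among these instructions. The environment calls the test at the first one. Either $e_j\ge1$ and the test is $(j,+)$, or $e_j=-1$ and the test is $(j,-)$. In both cases $|Y_t|\ge2|Z_t|>0$. After finitely many rounds, fewer than $2^{T+3}$ subsystems remain in \textsf{pool}, and
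\[
|G|\ge\tfrac23\,(N-2^{T+3})>\tfrac7{12}N .
\]
So $p$ fails, a contradiction. Thus (b) holds.
\end{proof}

\section{Case Study}
We illustrate the role of averages on the nominal Kuramoto network of \cite{JSZ20}, with the coupling strength raised from $1$ to $2.5$. On the circle, in the coordinate $\varphi=\theta-\pi/2\in(-\pi,\pi]$, it reads
\[
\varphi_i^+=\varphi_i+0.2+u_i+\tfrac12w_i,\qquad w_i=\frac1N\sum_{j=1}^N\sin(\varphi_j-\varphi_i),
\]
with $u_i\in\{-0.6,-0.5,\dots,0.6\}$. Let $\gamma=\pi/12$ and $I=[-\gamma,\gamma]$. Assume that at least $90\%$ of the oscillators start in $I$. We require that at least $90\%$ are in $I$ at all times, and that eventually all of them stay in $I$.

For $N\ge10$, the only product set containing all initial states is the whole torus. So no function $\max_i\B_i(\varphi_i)$ separates the initial states from the unsafe ones. We use instead
\[
\B(\varphi)=\frac1N\sum_{i=1}^N\big(\mathbf 1[\varphi_i\notin I]-0.1\big).
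\]
Let $u_i=-0.2-\kappa(\varphi_i)$, where $\kappa(\varphi)$ is $\varphi/2$ rounded to a nearest multiple of $0.1$ and clipped to $[-0.4,0.4]$.

Suppose that $\B\le0$. By symmetry, consider $\varphi_i\in[0,\pi]$. Then $w_i\ge-(\varphi_i+\gamma)-0.1$ and $\kappa(\varphi_i)\le\varphi_i/2+0.05$, so $\varphi_i^+\ge-\gamma/2-0.1>-\gamma$. For the upper bound there are three cases.
\begin{itemize}
\item If $\varphi_i\le\gamma$, then $w_i\le\gamma-\varphi_i+0.1$ and $\kappa(\varphi_i)\ge\varphi_i/2-0.05$. So $\varphi_i^+\le\gamma/2+0.1<\gamma$.
\item If $\gamma<\varphi_i\le\pi-\gamma$, then $w_i\le0.1$ and $\kappa(\varphi_i)\ge0.1$. So $\varphi_i^+\le\varphi_i-0.05$.
\item If $\varphi_i>\pi-\gamma$, then $w_i\le\gamma+0.1$ and $\kappa(\varphi_i)=0.4$. Again $\varphi_i^+\le\varphi_i-0.05$.
\end{itemize}
No oscillator leaves $I$, so $\B\le0$ is invariant. Every other oscillator enters $I$ or moves at least $0.05$ closer to it at each step. For every $N$, all oscillators are in $I$ after $58$ steps.

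\section{Conclusion}
For identical Lipschitz subsystems on compact sets coupled all-to-all, broadcast controllers for $\omega$-regular specifications can be synthesized for all network sizes at once, completely up to a margin and without a small-gain condition. The certificates are composed barrier functions, together with counts of the subsystems outside a trap. The method depends on the census being approximate, since exact counting makes the problem undecidable. We have not determined the optimal complexity for general $\omega$-regular specifications.

\begin{thebibliography}{BDGGG19}

\bibitem[ALZ24]{ALZ24} M.~Anand, A.~Lavaei, and M.~Zamani. Compositional synthesis of control barrier certificates for networks of stochastic systems against $\omega$-regular specifications. \emph{Nonlinear Anal. Hybrid Syst.}, 51, 2024.

\bibitem[AZJ26]{AZJ26} A.~Alavi, M.~Zamani, and S.~Jafarpour. Data-driven compositional safety verification of interconnected monotone systems. arXiv:2609.19396, 2026.

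\bibitem[BDGGG19]{BDGGG19} N.~Bertrand, M.~Dewaskar, B.~Genest, H.~Gimbert, and A.~A. Godbole. Controlling a population. \emph{Log. Methods Comput. Sci.}, 15(3), 2019.

\bibitem[BL69]{BL69} J.~R. B\"uchi and L.~H. Landweber. Solving sequential conditions by finite-state strategies. \emph{Trans. Amer. Math. Soc.}, 138:295--311, 1969.

\bibitem[CL89]{CL89} A.~Condon and R.~J. Lipton. On the complexity of space bounded interactive proofs. In \emph{Proc. FOCS}, 1989.

\bibitem[Dil50]{Dil50} R.~P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Ann. of Math.}, 51:161--166, 1950.

\bibitem[EN96]{EN96} E.~A. Emerson and K.~S. Namjoshi. Automatic verification of parameterized synchronous systems. In \emph{Proc. CAV}, 1996.

\bibitem[Fre81]{Fre81} R.~Freivalds. Probabilistic two-way machines. In \emph{Proc. MFCS}, 1981.

\bibitem[JSZ20]{JSZ20} P.~Jagtap, A.~Swikir, and M.~Zamani. Compositional construction of control barrier functions for interconnected control systems. In \emph{Proc. HSCC}, 2020. arXiv:2002.00257.

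\bibitem[KW14]{KW14} S.~Kratsch and M.~Wahlstr\"om. Compression via matroids: a randomized polynomial kernel for odd cycle transversal. \emph{ACM Trans. Algorithms}, 10(4), 2014.

\bibitem[Liu17]{Liu17} J.~Liu. Robust abstractions for control synthesis: completeness via robustness for linear-time properties. In \emph{Proc. HSCC}, 2017.

\bibitem[MHL26]{MHL26} G.~Mitsos, S.~Haesaert, and S.~Liu. Control barrier functions for counting tasks in multi-agent systems. arXiv:2611.13067, 2026.

\bibitem[Min67]{Min67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[MSB17]{MSB17} O.~Mari\'c, C.~Sprenger, and D.~Basin. Cutoff bounds for consensus algorithms. In \emph{Proc. CAV}, 2017.

\bibitem[Nel18]{Nel18} P.~Nelson. Almost all matroids are nonrepresentable. \emph{Bull. Lond. Math. Soc.}, 50, 2018. arXiv:1605.04288.

\bibitem[NO20]{NO20} P.~Nilsson and N.~Ozay. Control synthesis for permutation-symmetric high-dimensional systems with counting constraints. \emph{IEEE Trans. Automat. Control}, 65(2), 2020.

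\bibitem[Oxl11]{Oxl11} J.~Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.

\bibitem[PJ04]{PJ04} S.~Prajna and A.~Jadbabaie. Safety verification of hybrid systems using barrier certificates. In \emph{Proc. HSCC}, 2004.

\bibitem[Sch03]{Sch03} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem[SKWZ19]{SKWZ19} I.~Stoilkovska, I.~Konnov, J.~Widder, and F.~Zuleger. Verifying safety of synchronous fault-tolerant algorithms by bounded model checking. In \emph{Proc. TACAS}, 2019.

\end{thebibliography}

\end{document}
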